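# Buffer Requirements for Master-Slave Tasking on Heterogeneous Platforms with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask how much memory a heterogeneous platform needs to process independent, equal-sized tasks at the optimal steady state throughput, when transfers are atomic and follow the full overlap, single-port model. The answer depends on the arithmetic of the link costs and on the number $k$ of independent cycles of the platform. For rationally independent costs, finite buffers suffice if and only if some optimal steady state has no part-time link between two saturated ports. Trees are the only graphs on which they suffice for all real weights. For integer costs at most $C$, with the graph fixed and the ratio between costs bounded, buffers of size $O(C^k)$ suffice, and the exponent cannot be lowered in general. For $k\ge1$ and almost all real costs, buffers of size $B$ lose a throughput of at most $B^{-1-1/k+o(1)}$, and the best schedule of length $K$ misses the steady state bound by at most $K^{k/(2k+1)+o(1)}$ tasks. Both exponents are attained for every $k\ge1$, the first on a set of weights of positive measure and the second for suitably tuned processor speeds. Finally, for rational weights, the minimum buffer size is NP-hard to approximate within a nearly exponential factor.

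**Index Terms**—Scheduling, heterogeneous platforms, steady state, bounded buffers, Diophantine approximation.

## 1 INTRODUCTION

In this paper, we study the memory needed for master-slave tasking. A master owns an unlimited supply of identical tasks and distributes them through a graph whose processors and links have different speeds. A processor can send one task and receive one task at a time, and a transfer cannot be interrupted.

Banino, Beaumont, Carter, Ferrante, Legrand, and Robert [2] showed that the best throughput is the value of a small linear program. They also showed that a graph with cycles can be far more powerful than any of its spanning trees. Their schedule stores tasks at the nodes, and they bound this storage in terms of the period, a common denominator of the solution that may be exponentially large. Later work on limited memory concerns stars and trees [3], [10].

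Is this large storage an artifact of the construction, or does each extra link have a price in memory? We show that it has a price, and we determine the worst case. A cycle can force transfers of different durations to start together and to stop together. They must then run for a common multiple of their durations, and tasks pile up in the meantime.

Let $k$ be the number of links in excess of a spanning tree. We obtain four results:

- The first says when finite buffers can reach the optimal throughput. For link costs that are linearly independent over $\mathbb Q$, we give an exact criterion in terms of the linear program. Every graph with a cycle has real weights for which no finite buffer is enough.
- The second measures the buffers. For integer costs at most $C$, their worst-case size is $C^k$, up to a factor that depends only on the graph and on the ratio between costs. For $k\ge1$ and almost all real costs, buffers of size $B$ lose a throughput of at most $B^{-1-1/k+o(1)}$. One family of graphs shows that both exponents are tight.
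- The third concerns unlimited buffers. For $k\ge 1$ and almost all real costs, the best schedule of length $K$ is within $K^{k/(2k+1)+o(1)}$ tasks of the steady state bound. This is tight for suitable graphs and processor speeds. In a job shop, by contrast, the corresponding error is bounded [5].
- The fourth is a hardness result. For rational weights, it is NP-hard to distinguish platforms that need only polynomial buffers from platforms that need nearly exponential ones.

The weights in [2] are rational. Theorems 2 and 5 stay within that setting, while the results for almost all costs use the same model with real weights.

Section 2 presents the model and a small example. Section 3 gives the criterion for finite buffers, and Section 4 gives the bounds in terms of $k$. Section 5 deals with finite horizons and with hardness. We discuss earlier work in Section 6 and conclude in Section 7.

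## 2 STEADY STATE WITH BOUNDED BUFFERS

### 2.1 Architectural Model

A platform $G=(V,E,w,c)$ is a connected simple graph with $p\ge2$ nodes, $m$ links, maximum degree $\Delta$, and a master $P_0$. Node $P_i$ computes a task in time $w_i$. Link $e$ transfers a task, in either direction, in time $c_e$, its *cost*. All weights are positive reals. We write
$$k=m-p+1,\qquad h=c_{\max}/c_{\min}.$$

We use the base model of [2]. Each node has an *out-port* and an *in-port*, and it can compute while both are busy. The master never receives. An *arc* is an oriented link that does not enter the master. A transfer on the arc $P_i\to P_j$ occupies the out-port of $P_i$ and the in-port of $P_j$ during a half-open time interval. Transfers and computations are never interrupted, and a task must be fully received before it is computed or forwarded. At time 0, all tasks are at the master.

A task is *held* by a node from the start of its reception until the end of its computation or forwarding. In a *$B$-schedule*, no node other than the master ever holds more than $B$ tasks. Let $N(K)$ be the number of tasks completed by time $K$. We denote by $\rho_B$ the supremum of $\limsup N(K)/K$ over all $B$-schedules. We denote by $\mathrm{opt}(G,K)$ the maximum of $N(K)$ with unlimited buffers.

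### 2.2 Steady State Operation

Let $\alpha_i\in[0,1]$ and $s_e\ge0$ be the fractions of time during which $P_i$ computes and arc $e$ is busy. The *load* of a port is the sum of $s_e$ over its arcs. The optimal throughput $\rho=\rho(G)$ of [2] is the maximum of $\sum_i\alpha_i/w_i$, subject to all loads being at most 1 and to
$$\sum_{e\text{ into }P_i}\frac{s_e}{c_e}=\frac{\alpha_i}{w_i}+\sum_{e\text{ out of }P_i}\frac{s_e}{c_e}\qquad(i\ne0).\tag{1}$$
Our object of study is
$$\beta(G)=\min\{B\in\mathbb N:\rho_B=\rho\},$$
with $\beta(G)=\infty$ if there is no such $B$.

The *support* of a solution is the set of arcs with $s_e>0$. Cancelling flow around directed cycles turns any optimal solution into an *acyclic* one. For this reason we omit the constraint of [2] on links used in both directions. Our schedules never use both directions at once, and our lower bounds do not rely on that constraint.

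The *port graph* of a solution is the bipartite graph whose vertices are the ports and whose edges are the arcs of the support. As in [2], we use the fact that a nonnegative vector with loads at most 1 is a convex combination of matchings [13]. For an acyclic solution, $m+1$ matchings suffice, by Carathéodory's theorem.

It is convenient to count operations in progress fractionally. The *work* $W(J)$ done in a time window $J$ is the sum over $i$ of the computing time of $P_i$ in $J$, divided by $w_i$. The *stock* of a node other than the master is the amount it has received, minus the amounts it has computed and sent. Stocks are nonnegative, and they are at most $B$ in a $B$-schedule.

**Lemma 1.** *In a $B$-schedule, $W(J)\le\rho|J|+pB$ for every window $J$.*

**Proof.** At most $pB$ tasks are held outside the master when $J$ starts. Any other task computed during $J$ makes all its transfers within $J$. Weight its route by the fraction of the task that is computed in $J$. Summing over these tasks and dividing by $|J|$ gives a feasible solution of the linear program. ∎

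### 2.3 From Timetables to Schedules

A *timetable* is a set of transfers that respects the ports but ignores the availability of tasks. It is *$D$-regular with rates $x_e$* if, for all $e$ and $t$, the numbers of transfers started and completed on $e$ by time $t$ are both within $D$ of $x_et$.

**Lemma 2.** *Let $(\alpha,s)$ be an acyclic feasible solution of throughput $\sigma$. Suppose that there is a $D$-regular timetable with rates $x_e\ge s_e/c_e$. Then there is a $B$-schedule with $B\le2\Delta(D+1)+4$ and $N(K)\ge\sigma K-O(D+1)$, where the implied constant depends only on $G$.*

**Proof.** Discard the transfers outside the support. On an arc $e$ of the support, put $\theta=s_e/(c_ex_e)$, and keep the $n$th transfer if and only if $\lfloor n\theta\rfloor>\lfloor(n-1)\theta\rfloor$. The timetable is now $(D+1)$-regular with rates $s_e/c_e$. If $\alpha_i>0$, let $P_i$ start a computation at every multiple of $w_i/\alpha_i$. Its numbers of started and completed computations stay within 1 of $\alpha_it/w_i$.

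Before running this plan, deliver $b=\lceil\Delta(D+1)\rceil+1$ tasks to each node, one task at a time. This takes time at most $p^2bc_{\max}$. By (1), the started computations and sends of a node never exceed its completed receptions by more than $b$, so a task is always available. In the same way, a node never holds more than $2b$ tasks. ∎

### 2.4 Example

Take a triangle with $c_{01}=2$, $c_{02}=3$, $c_{12}=4$, $w_1=8$, and $w_2=1$. The out-port of $P_0$ and the in-port of $P_2$ limit the joint throughput of $P_1$ and $P_2$ to
$$\frac{1-s_{02}}2+\frac{s_{02}}3\qquad\text{and}\qquad\frac18+\frac{s_{02}}3+\frac{1-s_{02}}4,\tag{2}$$
respectively. The optimum is $5/12$, reached at $s_{01}=s_{02}=s_{12}=1/2$. Both ports are then busy all the time.

Whenever $P_0\to P_2$ pauses, each of the other two arcs must fill the pause exactly. The pause therefore lasts a common multiple of $c_{01}$ and $c_{12}$. During the pause, $P_1$ gains one task every eight time units. With $c_{12}=4$ this is harmless. With $c_{12}=4.001$, the shortest pause lasts 8002 time units, and $P_1$ accumulates about a thousand tasks. The next two sections make this argument precise.

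## 3 WHEN FINITE BUFFERS ARE ENOUGH

### 3.1 Rigid Arcs

A port is *saturated* if its load is 1. An arc $e$ is *rigid* if $0<s_e<1$ and both its ports are saturated.

**Theorem 1.**

1. *If some optimal solution has no rigid arc, then $\beta(G)<\infty$.*
2. *If every optimal solution has a rigid arc and the link costs are linearly independent over $\mathbb Q$, then $\beta(G)=\infty$. Moreover, $\beta(G_n)\to\infty$ for every sequence $G_n$ of weightings of the same graph that converges to $G$.*

**Proof of part 1.** Cancelling a directed cycle creates no rigid arc, so we may take the solution acyclic. An arc with $s_e=1$ shares no port with the rest of the support. We let such arcs transmit forever, and we remove them and their ports from the port graph.

Let $U$ be the set of remaining saturated ports. No edge joins two ports of $U$. By summing loads, we see that every nonempty $A\subseteq U$ has more than $|A|$ neighbors. Call a matching *full* if it covers $U$. A *move* either adds or removes an edge that misses $U$, or *slides* a port of $U$ from its partner to a free neighbor.

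*Any full matching $M$ can be turned into any other, $M'$, by moves.* We may assume that all edges of both meet $U$. A path of the symmetric difference has both ends outside $U$, and one end is free in $M$. We switch the path by successive slides, starting from that end.

Now let $Z$ be a cycle of the symmetric difference. Let $A$ be the set of ports of $U$ that can be reached from $Z\cap U$ by repeatedly passing to a neighbor and then to its partner. Since $A$ has more than $|A|$ neighbors, one of them is free. Take a shortest path $u_0v_1u_1\cdots u_{r-1}v_r$ with $u_0\in Z\cap U$, $v_iu_i\in M$, and $v_r$ free. It meets $Z$ only at $u_0$. Slide $u_{i-1}$ to $v_i$ for $i=r,\dots,1$. This frees a port of $Z$, so the ports of $Z\cap U$ can slide in turn to their partners in $M'$, with $u_0$ last. Then slide $u_1,\dots,u_{r-1}$ back. This proves the claim.

We now build a timetable in which the edges of a changing full matching transmit back to back. A move waits for the end of at most one transfer, and it leaves no port of $U$ idle. Hence any $m+1$ changes of full matching can be made in total time at most some constant $\tau_0>0$.

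Let $z_e(t)$ be the busy time of $e$ in $[0,t]$, minus $s_et$. The vector $z$ has load zero on $U$. All $s_e$ are positive and the ports outside $U$ are unsaturated. So there is $\eta>0$ such that $s-z/F$ is a convex combination of at most $m+1$ full matchings whenever $\|z\|_\infty\le\eta F$.

Put $F=\tau_0/\eta$ and proceed in rounds. At the start of a round, write $s-z/F=\sum_j\lambda_jM_j$. Move to each $M_j$ in turn, and hold it for time $\lambda_jF$. The holding periods cancel the previous value of $z$ exactly. The changes of matching create a new error of at most $\tau_0=\eta F$, so the next round is possible. Each round lasts between $F$ and $F+\tau_0$. Thus $z$ stays bounded, and Lemma 2 applies. ∎

**Proof of part 2.** Suppose that $G_n\to G$ and $\beta(G_n)\le B$ for all $n$. The constant sequence is allowed. Rescaling solutions shows that $\rho(G_n)\to\rho(G)$.

Consider windows $J_n$ taken in $B$-schedules of platforms that converge to $G$. Call such a sequence *efficient* if $|J_n|\to\infty$, if $W(J_n)/|J_n|\to\rho(G)$, and if the busy fractions of all arcs and processors converge. Efficient sequences exist, by assumption and compactness. Since stocks are bounded, the limit of the busy fractions is an optimal solution for $G$. Choose an efficient sequence, on platforms again denoted $G_n$, whose limit $s$ has minimal support. Let $e$ be a rigid arc of $s$.

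A *gap* is a maximal subinterval of $J_n$ in which $e$ is idle. Fix $L$, and consider a gap of length at most $L$ between two transfers on $e$. The busy time of each port of $e$ in this gap is a nonnegative integer combination of link costs. The two ports involve disjoint sets of links, and only finitely many combinations are possible. By linear independence, there is $\delta\in(0,L]$ such that, for large $n$, the two busy times either both vanish or differ by at least $\delta$. In both cases, one port is idle for at least a fraction $\delta/L$ of the gap.

Both ports are saturated in $s$, so the gaps of length at most $L$ have total length $o(|J_n|)$. The longer gaps therefore have total length $(1-s_e+o(1))|J_n|$. For a window $J$, set
$$\pi(J)=\rho(G_n)|J|-W(J)+(\text{busy time in }J\text{ of the arcs outside the support of }s).$$
The function $\pi$ is additive, it is at least $-pB$ by Lemma 1, and $\pi(J_n)=o(|J_n|)$. Removing the long gaps from $J_n$ leaves at most $|J_n|/L+1$ intervals. Hence the sum of $\pi$ over the long gaps is at most $(pB/L+o(1))|J_n|$. For large $n$, some gap $J$ longer than $L$ thus satisfies
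$$\frac{\pi(J)}{|J|}\le\frac{2pB}{(1-s_e)L}.$$

Let $L\to\infty$, with $n$ growing accordingly. By Lemma 1, a subsequence of these gaps is efficient, and its limit uses no arc outside the support of $s$. It does not use $e$ either, which contradicts minimality. ∎

### 3.2 Trees Versus General Graphs

**Corollary 1.** *On a tree, $\beta$ is finite for all weights. Every other connected graph, with any choice of master, has a nonempty open set of weights on which $\beta=\infty$ almost everywhere. In each nonempty open subset of this set, $\beta$ is unbounded over the rational points.*

**Proof.** In an acyclic solution on a tree, each in-port has at most one arc of the support, so no arc is rigid.

Otherwise, take a cycle $X_0X_1\cdots X_rX_0$, labeled so that a shortest path from the master to the cycle ends at $X_0$. Give costs $2,3,4$ to the links $X_0X_1$, $X_0X_r$, $X_{r-1}X_r$. Give cost 1 to the other links of the cycle and of the path. Let $w(X_1)=8$ and $w(X_r)=1$, and let all remaining weights be $1/\varepsilon$.

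The bounds (2) now hold for the total throughput up to $O(\varepsilon)$, with $X_0\to X_r$ in the role of $P_0\to P_2$. The fractions $(\frac12,\frac12,\frac12)$ on the three special links remain feasible. Hence $\rho=5/12+O(\varepsilon)$, and every optimal solution uses $X_0\to X_r$ for a fraction $1/2+O(\varepsilon)$ of the time.

The fractions $(\frac34,\frac14,1)$ give throughput $11/24$ and violate only the constraint on the in-port of $X_r$. The fractions $(\frac14,1,0)$ also give $11/24$ and violate only the constraint on the out-port of $X_0$. For small $\varepsilon$ we have $11/24>\rho$. If an optimal solution left one of these two ports unsaturated, a small step toward the corresponding vector would improve it. So $X_0\to X_r$ is rigid in every optimal solution.

The argument survives a small perturbation of the weights, after slightly scaling down the task rates of the three vectors. Almost all cost vectors are linearly independent over $\mathbb Q$, and Theorem 1 completes the proof. ∎

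## 4 BUFFER SIZE AND THE NUMBER OF CYCLES

For a nonempty set $X$ of links, define the *misfit*
$$\psi_X(L)=\min_{0<F\le L}\ \max_{e\in X}\Big(1-\frac{c_e\lfloor F/c_e\rfloor}{F}\Big).$$
This is the least fraction of time wasted when the links of $X$ share a frame of length at most $L$. It vanishes exactly when their costs have a common multiple at most $L$. We bound the loss of throughput by a misfit, from above on every platform and from below on a particular family.

### 4.1 Arbitrary Platform Graphs

**Lemma 3.** *Each connected component of the port graph of an acyclic solution has at most $k+1$ out-ports.*

**Proof.** By (1), every node of the support other than the master has in-degree $d_i\ge1$. By acyclicity, the support is then a connected subgraph of $G$, so $\sum_i(d_i-1)\le k$. Consider a component with at least one edge, with $n$ out-ports and a set $R$ of in-ports. It has $\sum_{i\in R}d_i\ge n+|R|-1$ edges. Hence $n-1\le\sum_{i\in R}(d_i-1)\le k$. ∎

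Let $\Psi(L)$ be the maximum of $\psi_X(L)$ over all sets $X$ of at most $k+1$ links.

**Proposition 1.** *For every $L>0$, there is a $B$-schedule with*
$$B\le2\Delta\Big(\frac{(m+1)L}{c_{\min}}+1\Big)+4\qquad\text{and}\qquad N(K)\ge(1-\Psi(L))\,\rho K-O(L+1),$$
*where the implied constant depends only on $G$.*

The point is that no global period is needed. Each component keeps its own clock, and each matching has its own frame length.

**Proof.** Take an acyclic optimal solution, and treat the components of its port graph separately. In one component, write $s=\sum_j\lambda_jM_j$ with at most $m+1$ nonempty matchings, $\lambda_j>0$, and $\sum_j\lambda_j\le1$. By Lemma 3, $|M_j|\le k+1$. Let $F_j\le L$ attain $\psi_{M_j}(L)$, and put $\Phi=\sum_jF_j$.

A *frame* of type $j$ lasts $F_j$ and makes $\lfloor F_j/c_e\rfloor$ transfers on each $e\in M_j$. Release such a frame at every multiple of $F_j/\lambda_j$. Run the frames one at a time, in order of release, as early as possible.

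The frames released in an interval of length $\tau$ have total length at most $\tau+\Phi$. So each frame ends within $\Phi$ of its release. By time $t$, at most $\lambda_jt/F_j+1$ frames of type $j$ have started, and at least $\lambda_j(t-\Phi)/F_j$ have ended. The timetable is therefore $(\Phi/c_{\min})$-regular, with rates
$$x_e=\sum_{j:\,e\in M_j}\frac{\lambda_j\lfloor F_j/c_e\rfloor}{F_j}\ge(1-\Psi(L))\frac{s_e}{c_e}.$$
Apply Lemma 2 to the optimal solution scaled by $1-\Psi(L)$. ∎

On a tree, $\Psi(c_{\max})=0$ and each component needs at most $\Delta$ matchings. The proof then gives
$$\beta=O(\Delta^2h)\qquad\text{for every tree and all real weights.}\tag{3}$$

### 4.2 Zigzag Graphs

For $k\ge1$, the *zigzag* $Z_k$ has a master, relays $S_0,\dots,S_k$, and workers $R_0,\dots,R_k$. The master is linked to $S_i$ with cost $g_i$. The other links form the path
$$R_0\ \overset{a_0}{\longleftarrow}\ S_0\ \overset{b_1}{\longrightarrow}\ R_1\ \overset{a_1}{\longleftarrow}\ S_1\ \overset{b_2}{\longrightarrow}\ \cdots\ \overset{b_k}{\longrightarrow}\ R_k\ \overset{a_k}{\longleftarrow}\ S_k,$$
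with the costs shown. There are $2k+3$ nodes and $3k+2$ links, hence $k$ independent cycles. We call the arcs $S_i\to R_i$ *straight* and the arcs $S_{i-1}\to R_i$ *crossed*. Schedules may also use the reverse arcs. Put
$$\lambda=\frac{a_0}{w(R_0)},\qquad u_i=\sum_{j=i+1}^k\Big(\frac1{b_j}-\frac1{a_j}\Big),\qquad v_i=\frac1{a_i}-u_i.$$
The weights are *admissible* if:

1. $\lambda<1$, and $0<u_i<1/a_i$ for $0\le i<k$;
2. $1/w(R_i)\ge\lambda/a_i+(1-\lambda)/b_i$ for $1\le i\le k$;
3. $\sum_i g_i\big(1/w(S_i)+\lambda/a_i+(1-\lambda)/b_{i+1}\big)\le1$, where $1/b_{k+1}=0$.

They are *balanced* if equality holds throughout condition 2.

The *standard weights* are as follows. The $a_i$ are arbitrary in $[6,7]$, $b_i=a_i$ for $i<k$, $b_k=4$, and $g_i=2/(k+1)$. We take $w(R_0)=2a_0$, and $w=4$ for all other nodes. Then $\lambda=1/2$, and $u_i\in[1/12,3/28]$ for $i<k$. All three conditions hold strictly, so the admissible weights contain an open set.

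Call the out-ports of $S_0,\dots,S_{k-1}$ and the in-ports of $R_1,\dots,R_k$ *critical*. Suppose that all critical ports are busy. Following the path from $S_0$, we see that either all straight arcs are busy and no crossed arc is, or the converse holds.

An instant is *regular* if all critical ports are busy, $R_0$ computes, and $R_0$ does not send. A regular instant is thus either straight or crossed. Let $I$ be the total irregular time in $[0,K]$.

**Lemma 4.** *For admissible weights, there is $\gamma>0$ such that every schedule satisfies $\rho K-N(K)\ge\gamma I$.*

**Proof.** Let $T_i$ and $T_i'$ be the busy times in $[0,K]$ of the straight and crossed arcs into $R_i$. For $i\ge1$, the work of $R_i$ is at most $T_i/a_i+T'_i/b_i$.

Let $I_1$ be the time during which $R_0$ does not compute, and let $I_2$ be the time during which it sends. The work of $R_0$ equals $(K-I_1)/w(R_0)$ and is at most $(T_0-I_2)/a_0$. Average these two expressions with weights $1-y$ and $y$, where $y=a_0u_0\in(0,1)$. Since $u_i+v_i=1/a_i$, $u_{i-1}+v_i=1/b_i$, and $u_k=0$, the total work of the workers is at most
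$$\frac{(1-y)(K-I_1)}{w(R_0)}-u_0I_2+\sum_{i=0}^{k-1}u_i(T_i+T'_{i+1})+\sum_{i=1}^kv_i(T_i+T'_i).$$
The two sums contain the busy times of the critical ports, each with a positive coefficient. The master and the relays work at most at full speed. Hence $N(K)\le\rho^*K-\gamma I$, where $\gamma$ is the smallest of the coefficients $u_i$, $v_i$, and $(1-y)/w(R_0)$ that appear above, and
$$\rho^*=\frac1{w_0}+\sum_{i=0}^k\frac1{w(S_i)}+\frac{1-y}{w(R_0)}+\sum_{i=0}^{k-1}u_i+\sum_{i=1}^kv_i.$$

The same computation bounds the linear program by $\rho^*$. Conversely, use the straight arcs for a fraction $\lambda$ of the time and the crossed arcs for the rest, with the master and the relays always computing. This is feasible by conditions 2 and 3, and it makes every inequality above tight. So $\rho=\rho^*$. ∎

**Proposition 2.** *Take admissible weights. Let $X$ be the set of straight links, $\mu=\min(\lambda,1-\lambda)/a_0$, and $L=6B/\mu$. If the stock of $R_0$ is at most $B$ throughout $[0,K]$, then*
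$$\rho K-N(K)\ge\gamma\Big\lfloor\frac KL\Big\rfloor\frac{a_0B}4\,\psi_X(L).$$
*In particular, $\rho-\rho_B\ge(\gamma a_0\mu/24)\,\psi_X(6B/\mu)$.*

**Proof.** The stock of $R_0$ grows at rate at least $\mu$ at straight instants, and it falls at rate at least $\mu$ at crossed instants. It never changes faster than $\Lambda=(1+\lambda)/a_0$.

Suppose that a window of length $\ell=2B/\mu$ contains a total straight time $\tau$. Then $\mu\tau-\Lambda(\ell-\tau)\le B$, so
$$\ell-\tau\ge\frac B{\mu+\Lambda}\ge\frac{a_0B}2.$$
The same holds for the crossed time. Hence, if the window has irregular time at most $a_0B/4$, its straight time and its crossed time are both at least $a_0B/4$.

Now take a window of length $L=3\ell$, with irregular time $\iota$. We claim that $\iota\ge(a_0B/4)\psi_X(L)$. Since $\psi_X\le1$, we may assume that $\iota\le a_0B/4$. Pick a crossed instant $t$ in the first third and a crossed instant $t'$ in the last third. The straight time $\tau$ between them is at least $a_0B/4$.

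No straight arc is busy at a crossed instant. So $S_i\to R_i$ makes a whole number $n_i$ of transfers between $t$ and $t'$, and
$$\tau\le n_ia_i\le\tau+\iota\qquad(0\le i\le k).\tag{4}$$
The frame length $F=\max_in_ia_i\le L$ shows that $\psi_X(L)\le\iota/\tau$, which proves the claim. Sum over disjoint windows and apply Lemma 4. ∎

### 4.3 Integer Costs

**Theorem 2.**

1. *If the link costs are integers at most $C$, then $\beta(G)=O(\Delta mh\,C^k)$, whatever the processor speeds.*
2. *There is an absolute constant $\kappa$ such that, for all $k\ge1$ and $C\ge\kappa k\log(k+1)$, the zigzag $Z_k$ has integer weights at most $C$ with $h\le4(k+1)$ and $\beta\ge\frac1{12}(2C/5)^k$.*

Thus each independent cycle can multiply the memory by a factor of order $C$. Taking $C$ minimal gives platforms with integer weights $O(p\log p)$ that need buffers of size $2^{\Omega(p\log p)}$.

**Proof.** For part 1, the product of at most $k+1$ costs is a common multiple of them. So $\Psi(c_{\max}^{k+1})=0$, and Proposition 1 applies.

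For part 2, let $x$ be the largest multiple of $k+1$ not exceeding $C/14$. If $\kappa$ is large enough, then $x\ge C/15$, and $[6x,7x]$ contains $k+1$ primes by the prime number theorem. Take the standard weights multiplied by $x$, with these primes as $a_0,\dots,a_k$. In Proposition 2 we have $L=12a_0B$. So $\rho_B=\rho$ requires $12a_0B\ge a_0a_1\cdots a_k\ge a_0(6x)^k$. ∎

### 4.4 Typical Costs

We now ask how much is lost when the buffers are too small. Write $\|x\|$ for the distance from $x$ to the nearest integer. The link costs are *typical* if, for the costs $c_0,\dots,c_n$ of any $n+1\ge2$ distinct links and for any $\varepsilon>0$,
$$\inf_{q\ge1}\ q^{1/n+\varepsilon}\max_{1\le i\le n}\|qc_0/c_i\|>0,\tag{5}$$
where $q$ ranges over the integers.

Almost all cost vectors are typical, by the Borel–Cantelli lemma. Algebraic costs whose inverses are linearly independent over $\mathbb Q$ are also typical. This follows from Schmidt's theorem [11]: if $1,\theta_1,\dots,\theta_n$ are real algebraic numbers that are linearly independent over $\mathbb Q$, then $q^{1+\varepsilon}\prod_i\|q\theta_i\|<1$ has only finitely many solutions.

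**Lemma 5.** *If the costs are typical and $|X|=n+1\ge2$, then $\psi_X(L)=L^{-1-1/n+o(1)}$ as $L\to\infty$.*

**Proof.** Suppose that a frame $F\le L$ wastes a fraction $\eta<1$, and let $q=\lfloor F/c_0\rfloor\ge1$. Each $c_i$ has a multiple within $\eta L$ of $qc_0$. By (5), $\eta L=\Omega(L^{-1/n-\varepsilon})$.

Conversely, let $Q=L/(2c_0)$. Dirichlet's theorem [12] gives an integer $1\le q\le Q$ with $\|qc_0/c_i\|\le Q^{-1/n}$ for all $i$. By (5), $q=\Omega(Q^{1/(1+n\varepsilon)})$. Take $F=qc_0+c_{\max}Q^{-1/n}$, which is at most $L$ for large $L$. Each $c_i$ has a multiple in $[F-2c_{\max}Q^{-1/n},F]$. Hence $\psi_X(L)=O(Q^{-1/n}/q)$. ∎

**Theorem 3.** *On every platform with $k\ge1$ independent cycles and typical link costs,*
$$\rho-\rho_B\le B^{-1-1/k+o(1)}\qquad(B\to\infty).$$
*Equality holds on every admissible zigzag $Z_k$ with typical costs, hence on a set of weights of positive measure.*

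**Proof.** Lemma 5 gives $\Psi(L)\le L^{-1-1/k+o(1)}$. Apply Proposition 1 with $L$ proportional to $B$. The lower bound follows from Proposition 2 and Lemma 5. ∎

Equivalently, buffers of size $\varepsilon^{-k/(k+1)+o(1)}$ keep the loss below $\varepsilon$ for typical costs.

For arbitrary costs, $\Psi(L)\le c_{\max}/L$, so the loss is $O(1/B)$. No better order holds uniformly, even with one cycle and rational weights in $[1,14]$. To see this, take $Z_1$ with standard weights, $a_0=6$, and $a_1=6+1/(4B)$. Consider a frame $F\le72B$ containing $n_0\ge n_1\ge1$ transfers on the two straight links. It wastes a fraction at least $|n_0a_0-n_1a_1|/F$. This is at least $1/(48B)$ if $n_0=n_1$, and at least $3/(72B)$ otherwise. Proposition 2 then gives a loss $\Omega(1/B)$.

## 5 FINITE HORIZONS AND COMPLEXITY

### 5.1 The Rate of Asymptotic Optimality

It is shown in [2] that $\rho K-\mathrm{opt}(G,K)$ is bounded for each fixed rational platform, by a constant that involves the period. For typical costs it can be unbounded, even with unlimited memory.

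**Theorem 4.** *On every platform with $k\ge1$ independent cycles and typical link costs,*
$$\rho K-\mathrm{opt}(G,K)\le K^{k/(2k+1)+o(1)}\qquad(K\to\infty).$$
*Equality holds on every balanced zigzag $Z_k$ with typical costs.*

Intuitively, long frames need large stocks. On a balanced zigzag, these stocks can only be built by leaving processors idle.

**Proof.** For the upper bound, take $L=K^{k/(2k+1)}$ in Proposition 1 and use Lemma 5.

For the lower bound, take any schedule and put $d=\rho K-N(K)+1$. By Lemma 4, $I=O(d)$. On a balanced zigzag, the optimal solution keeps every processor busy, so $\rho=\sum_i1/w_i$. Each $P_i$ has therefore done work at least $K/w_i-d$ by time $K$. Hence it has done work at least $t/w_i-d$ by each time $t\le K$.

Write the straight time in $[0,t]$ as $\lambda t+\theta(t)$. The amount received by $R_k$ by time $t$ is at most
$$\frac{\lambda t+\theta(t)}{a_k}+\frac{(1-\lambda)t-\theta(t)}{b_k}+O(I)=\frac t{w(R_k)}-u_{k-1}\theta(t)+O(d).$$
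Since $u_{k-1}>0$, comparison with the work of $R_k$ gives $\theta(t)\le O(d)$. So $R_0$ has received at most $t/w(R_0)+O(d)$, and its stock is $O(d)$ throughout $[0,K]$.

Apply Proposition 2 with $B$, and hence $L$, proportional to $d$. If $L>K$, then $d=\Omega(K)$. Otherwise,
$$d=\Omega(K\psi_X(L))=\Omega(Kd^{-1-1/k-\varepsilon})$$
for every $\varepsilon>0$. In both cases, $d\ge K^{k/(2k+1)-o(1)}$. ∎

### 5.2 Inapproximability of the Buffer Size

Let $|G|$ be the binary size of a platform with rational weights. The product of the numerators of the costs is a common multiple of them, so Proposition 1 gives $\beta(G)\le2^{O(|G|)}$. Little more can be determined efficiently.

**Theorem 5.** *For every $\varepsilon>0$, it is NP-hard to distinguish rational platforms with $\beta(G)=O(p^3)$ from those with $\beta(G)\ge2^{|G|^{1-\varepsilon}}$.*

**Proof.** We reduce from 2-PARTITION [8]: given positive integers $d_1,\dots,d_n$ of sum $2Y$, is there a subset of sum $Y$? For an integer $H\ge1$, put
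$$a=10n,\qquad a'=a\Big(1+\frac1H\Big),\qquad g_j=1+\frac{d_j}{2Y},\qquad\frac1{b_j}=\frac1a+\frac{4-g_j}{3a'}.$$

*The platform.* Take $n$ copies of $Z_1$ that share their master. In copy $j$, the links from the master to $S_0$ and $S_1$ cost $1$ and $g_j$. The straight links cost $a$ and $a'$, and the crossed link costs $b_j$. Relays have $w=a$, while the workers and the master have $w=1$.

Suppose that the relays of copy $j$ always compute. If its crossed arc is always busy, feeding the copy takes a fraction $f_j=(1+g_j)/a+1/b_j\le1/(2n)$ of the master's time. If its straight arcs are always busy instead, the fraction is $f_j+\nu d_j$, where $\nu=2/(3Ya')$. Attach to the master one more leaf, with link cost 1 and speed $1/w=1-\sum_jf_j-\nu Y>0$.

*The optimal throughput.* Let $x$ range over the relays and this leaf. Let $c_x\in[1,2]$ be the cost of the link from the master to $x$, and let $q_x$ be the stock of $x$. Let $o_x$ be the amount that $x$ computes or sends in $[0,K]$, minus the amount it receives from workers. Let $T$ be the sending time of the master. Nonnegativity of the stocks gives $\sum_xc_xo_x\le T$, and it bounds the work done outside the master by
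$$\sum_xo_x\le\frac T4+\sum_x\Big(1-\frac{c_x}4\Big)o_x.$$
By the choice of $b_j$, the sends of the relays of copy $j$ contribute the following to the right-hand side: $3/(4a)$ times the busy time of the critical out-port, plus $(4-g_j)/(4a')$ times the busy time of the critical in-port.

Now call an instant *regular* if the master sends, every $x$ computes, all critical ports are busy, and no worker sends. As in Lemma 4, we get $N(K)\le\rho^*K-\gamma I$ with $\gamma>0$, and $\rho\le\rho^*$. Here $\rho^*$ is the value that the bound takes per time unit, the master's work included, when all instants are regular.

Run copy $j$ straight for a fraction $\lambda_j$ of the time and crossed for the rest. This attains $\rho^*$ whenever $\sum_j\lambda_jd_j=Y$, for instance when all $\lambda_j=1/2$. So $\rho=\rho^*$.

*If a partition exists,* we can take all $\lambda_j\in\{0,1\}$. The support is then contained in a spanning tree, and (3) gives $\beta=O(n^3)$.

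*If no partition exists,* consider a $B$-schedule, and let $Q=\sum_xc_xq_x\in[0,6nB]$. The rate of change of $Q$ is always at most 2 in absolute value. At a regular instant it equals $\nu(Y-\sum_{j\in A}d_j)$, where $A$ is the set of straight copies. This is at least $\nu$ in absolute value. So a window of length $\ell=10nB/\nu$ with irregular time at most 1 contains regular instants of both signs.

Take a window of length $L=(2n+2)\ell$ with irregular time $\iota\le1$. It contains $2n+2$ successive regular instants at which $\sum_{j\in A}d_j$ is alternately below and above $Y$. Each of the $n+1$ increases turns some copy from crossed to straight, and some copy is turned twice. That copy is crossed, then straight, then crossed again. As in (4), there are positive integers $n_0,n_1$ with $n_1a'\le L$ and
$$\iota\ge|n_0a-n_1a'|=\frac aH\,\big|n_0H-n_1(H+1)\big|.$$
If $L<Ha'$, then $n_1<H$, and the right-hand side is at least $a/H$. In that case, every window of length $L$ has irregular time at least $\min(1,a/H)$, so $\rho_B<\rho$. Since $L=30n(n+1)YBa'$, we obtain
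$$\beta\ge\frac H{30n(n+1)Y}.$$

Let $r$ be the size of the 2-PARTITION instance, and take $H=2^{r^t}$ for a fixed integer $t$. Then $|G|=O(r^{t+1})$, while $\beta\ge2^{r^t-O(r)}$ if there is no partition. Taking $t$ large enough in terms of $\varepsilon$ proves the theorem. ∎

## 6 RELATED PROBLEMS

The closest earlier work falls into three groups.

**Master-slave tasking with limited memory.** The model, the linear program, its decomposition into matchings, and the preloading of tasks come from [2]. On trees, Kreaseck et al. [10] show that non-interruptible transfers can require many buffers. They also find by simulation that interruptible transfers need very few. On stars, Beaumont et al. [3] prove that maximizing the throughput under memory constraints is strongly NP-complete. By (3), the buffers on these platforms are polynomial in the degree and the heterogeneity. Theorem 2 shows that one cycle already rules out any such bound, and Theorem 5 gives a nearly exponential hardness gap on general graphs.

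**Rounding fluid schedules.** Bertsimas and Gamarnik [4] round fluid solutions of job shop and packet routing problems with a square-root additive error. For job shops, Bertsimas and Sethuraman [5] make the error independent of the number of jobs. Zheng et al. [14] obtain a bounded error for flexible job shops with integer data and a fixed job mix. Our rule for releasing frames follows the fair queueing idea used in [5]. A job shop operation occupies one machine, whereas a transfer occupies two ports. Theorem 4 shows that a bounded error is then impossible in general, and its exponents $1/3,2/5,3/7,\dots$ tend to the $1/2$ of [4].

**Switches and periodic tasks.** The difficulty of changing matchings while packets are in progress is known for input-queued switches, where deliberate waiting can be needed for stability [7]. Attiya et al. [1] use frames built on a common multiple of the packet lengths. Eisenbrand and Rothvoß [6] use simultaneous Diophantine approximation to prove hardness in real-time scheduling. Transforming one matching into another by local moves is studied in [9]. We know of no earlier result that ties buffer sizes to the number of cycles of the platform.

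## 7 CONCLUSION

We have studied the memory needed to run a one-port platform at its optimal steady state. Trees always admit small buffers. With $k$ independent cycles, at most $k+1$ links ever have to be synchronized, and the zigzag forces exactly that many. This gives the tight exponent $k$ for integer costs of bounded ratio. For typical real costs, it gives the tight exponents $1+1/k$ for the throughput loss and $k/(2k+1)$ for the finite-horizon error.

Two directions remain open:

- On the theoretical side, our exponents are worst cases over all graphs with $k$ cycles. For rationally independent costs, Theorem 1 decides whether a given platform loses throughput at every buffer size. We do not know how to read its exact exponent from the linear program.
- On the practical side, our schedules are computed centrally from exact costs. It would be useful to know whether a demand-driven protocol can find good frame lengths by itself.
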